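# Active Boosted Learning on Arbitrary Pools

Claude

*Autonomous unpublished manuscript*

**Abstract**

An active learner can bisect its version space only if the pool contains an example that splits it evenly. For boosted classifiers, exponential volume reduction has been derived from connectedness, coherence and regularity conditions on the pool. We show that none of these is needed when the weak learners are closed under negation. Let $v^*$ be the largest volume of a set of boosted classifiers that agree on all $B$ examples, so that no strategy can guarantee a smaller volume. On every pool, the ActBoost algorithm removes at least a third of the volume with each label until it reaches $(v^*)^{c/\log^2B}$. More generally, it comes within a factor of two of $\epsilon=(v^*)^s$ after $O(B^{\sqrt{3s}}\log\frac1\epsilon)$ labels. We prove a lower bound that matches both statements up to the constants in the exponents. The pool size can be replaced by the number of labels a teacher would need, a quantity in which earlier general bounds are nearly linear. We also determine the exact exponent for halfspaces under the uniform measure on the ball.

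## 1 Introduction

A pool-based active learner sees a set of unlabeled examples and pays for each label it requests. In boosting, a classifier is a probability vector on $N$ weak learners, and the vectors consistent with the labels seen so far form a polytope, the version space. The ActBoost algorithm of [Trapeznikov et al., 2011] requests the label that splits the volume of this polytope most evenly.

The main theorem of that paper (Theorem 2 there) states that $\log\epsilon/\log\lambda$ labels reduce the volume to $\epsilon$. It assumes that the pool is connected by small changes of sign pattern and that disagreement volumes satisfy a regularity condition. The rate $\lambda$ is at least $(1+\rho^*)/2$, where $\rho^*$ is the coherence of the pool. The statement also needs a restriction on $\epsilon$, because classifiers that agree on the whole pool can never be separated. We show that on a connected pool with zero coherence, such classifiers can occupy a volume polynomial in $1/N$. Connectedness and coherence can therefore certify only $O(\log N)$ halvings.

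Our main result is that a large set of inseparable classifiers is the only obstacle to exponential volume reduction. If no example splits a version space of volume $V$ evenly, then a single labeling of the pool has volume at least $V^{O(\log^2B)}$. The exponent does not depend on $N$. We assume only that the weak learners are closed under negation, an assumption also made in Section 3 of [Trapeznikov et al., 2011]. We then determine how the cost of a halving grows as the volume approaches its floor. Our results concern volume, and we make no claim about generalization error.

Earlier guarantees for bisection are of two kinds. The first gives a constant rate under assumptions on the data. [Freund et al., 1997] treat halfspaces under nearly uniform distributions. [Nowak, 2011] introduced neighborliness and coherence for finite classes, and [Mussmann & Liang, 2018] weakened neighborliness while retaining coherence.

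The second kind holds on every pool and compares bisection with a teacher or an optimal learner [Hegedüs, 1995, Dasgupta, 2004, Golovin & Krause, 2011]. For halfspaces, [Gonen et al., 2013] identify a labeling of volume $v$ with $O(b\log\frac1v)$ labels, where $b$ is the optimal worst-case number. For finite classes a factor $\log b$ can be saved, and this is tight for the greedy rule [Li et al., 2020]. These results aim at identifying the target. Read as volume bounds, they charge at least order $b/\log b$ labels per halving. We charge $O(b^{\sqrt{3s}})$ for the first $s$ fraction of the halvings, and a constant when $s\le c/\log^2b$. Section 4 shows that this improvement fails for general convex version spaces.

Our proof translates part of the version space in the direction of its own centroid. Its ingredients are classical. They are the centroid inequality of [Grünbaum, 1960], applied to version spaces in [Gilad-Bachrach et al., 2004]; the cost function of [Talagrand, 1991] for the exponential measure; and the pigeonhole method of discrepancy theory [Beck, 1981, Spencer, 1985].

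Section 2 sets up the problem, Section 3 contains the upper bounds, and Section 4 the lower bounds.

## 2 Active Boosted Learning

Let $\mathcal X$ be a pool of $B\ge2$ examples, and let $h_1,\dots,h_N:\mathcal X\to\{\pm1\}$ be weak learners, some of which may coincide on the pool. The vectors $\mathbf h(x)=(h_1(x),\dots,h_N(x))$ are the rows of a matrix $\mathbf H$. The weak learners are *negation complete* if $N=2M$ and $h_{M+j}=-h_j$ for $j\le M$.

A point $q$ of the probability simplex $Q$ defines the classifier $q(x)=\operatorname{sgn}(\mathbf h(x)^Tq)$. We normalize $Vol(Q)=1$ and ignore ties, which have volume zero. Logarithms are natural, and $c,C$ denote positive absolute constants whose values may change.

For a labeling $y\in\{\pm1\}^{\mathcal X}$ and a set $T\subset\mathcal X$, let
$$Q(y,T)=\{q\in Q\mid y_x\mathbf h(x)^Tq\ge0\ \ \forall x\in T\}.$$
We call $Q(y,\mathcal X)$ the *cell* of $y$, and we call $y$ *realizable* if its cell has positive volume. The target is realizable under the weak learning assumption.

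The learner starts from an arbitrary labeled set $L^0$, possibly empty. At stage $t$ it has labeled $L^t$, and its version space is $Q^t=Q(y,L^t)$. The *split* of an example is the fraction of $Q^t$ that gives it the minority label. We write $\beta_t$ for the largest split in the pool.

**Algorithm 1** ActBoost [Trapeznikov et al., 2011]

```
INPUT: matrix H, initial labeled set L^0, budget n
for t = 0, ..., n-1 do
    x^t <- an example with the largest split in Q^t
    request its label, and set L^{t+1} <- L^t ∪ {x^t}
end for
OUTPUT: L^n
```

Whatever label is returned,
$$Vol(Q^{t+1})\le(1-\beta_t)\,Vol(Q^t).\tag{1}$$

**Teaching Volume:** Our benchmark is the volume that a teacher who knows the target can guarantee with $b\ge1$ labels:
$$v_b=\max_y\ \min_{|T|\le b}Vol(Q(y,T)).\tag{2}$$
The maximum is over realizable labelings that agree with $L^0$. In particular, $v^*=v_B$ is the volume of the largest cell in $Q^0$. If that cell is the target's, no strategy goes below $v^*$.

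**Estimating the Splits:** In practice the splits are estimated from random points of $Q^t$, which can be drawn in polynomial time [Lovász & Vempala, 2007]. Suppose $\beta_t\ge\beta$. By Chernoff and union bounds, $O(\beta^{-1}\log(B/\delta))$ independent points identify an example of split at least $\beta/2$ with probability $1-\delta$. Our lower bounds on $\beta_t$ do not depend on how $Q^t$ was reached, so sampling costs only a constant factor in labels.

## 3 Theory

Proofs are collected in the supplementary section. We first determine what connectedness and coherence provide.

Two examples are $K$-neighbors if their rows of $\mathbf H$ differ in at most $K$ places. The pool is $K$-connected if the resulting graph is connected. Let $\kappa$ be the largest volume of $\{q\in Q\mid q(x)\ne q(x')\}$ over $K$-neighbors $x,x'$. The coherence is $\rho^*=\min_p\max_y|\sum_xp_xy_x|$, where $p$ ranges over probability vectors and $y$ over realizable labelings.

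**Theorem 1.** *(i) For any weak learners, if the pool is $K$-connected and $\rho^*<1$, then ActBoost satisfies*
$$Vol(Q^n)\le\kappa+\lambda^n,\qquad\lambda=\min\Big\{1-\frac1e,\ \frac{1+\rho^*}2\Big\}.$$
*(ii) For every even $N\ge18$ there is a 2-connected pool with $N$ negation complete stumps, $\rho^*=0$, and a cell of volume at least $cN^{-3/2}$.*

Part (i) is the argument of [Nowak, 2011], with convexity added to keep the rate bounded away from one. Part (ii) shows that these hypotheses cannot lead below a polynomially small volume. To go further we work with the cells directly.

### 3.1 Volume Convergence Rate

From now on the weak learners are negation complete unless we say otherwise. A uniform point of $Q$ can be written as $q=E/\sum_jE_j$ with independent standard exponentials $E_j$. Put $w_j=E_j-E_{M+j}$. Then $w\in\mathbb R^M$ has the law $\mu$ with density $2^{-M}e^{-\|w\|_1}$, and
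$$q(x)=\operatorname{sgn}\langle x,w\rangle,\qquad\langle x,w\rangle:=\sum_{j\le M}h_j(x)w_j.$$
Each set $Q(y,T)$ thus corresponds to a convex cone whose $\mu$-measure is $Vol(Q(y,T))$.

For a set $A$ of positive measure, let $I(A)=\log(1/\mu(A))$, and let $\bar w_A$ be the mean of $\mu$ conditioned on $A$. Define $\Psi(z)=\sum_j\min\{z_j^2,|z_j|\}$. The first lemma bounds the cost of a translation without reference to the dimension.

**Lemma 1.** *For every such $A$, every $z\in\mathbb R^M$ and every $\tau\ge0$,*
$$\Psi(\bar w_A)\le5I(A),\tag{3}$$
$$I(A+\tau z)\le\Big(1+\frac\tau2\Big)I(A)+\Big(\tau+\frac{\tau^2}2\Big)\Psi(z).\tag{4}$$

To see why this helps, suppose that all splits are small. Then the centroid of the version space gives every example its majority label, with room to spare. Adding a multiple of the centroid to $w$ pushes all the votes towards the majority at once. A large part of the version space is thereby moved into a single cell, and Lemma 1 bounds the measure lost on the way.

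**Lemma 2.** *Suppose $\beta_t<1/e$, and let $\hat y$ give each example its majority label in $Q^t$. Then $\hat y$ is realizable, and the following hold for every set $T$ of at most $b$ examples.*

*(1) If $R\ge1$ and $\beta_t\le b^{-1/R}/e$, then*
$$Vol(Q(\hat y,T))\ge\big(Vol(Q^t)/2\big)^{3R^2-2}.$$

*(2) If $\beta_t\le1/3$, then for every $r\ge1$,*
$$\log\frac1{Vol(Q(\hat y,T))}\le C\Big(r^2\log\frac1{Vol(Q^t)}+b\,re^{-r}\Big).$$

Applying this to a teacher's set for $\hat y$ gives our main theorem.

**Theorem 2.** *Let the weak learners be negation complete. Fix $b\ge1$ and $v$ with $v_b\le v<1$. For every pool, initial labeled set, realizable target and $n$, ActBoost satisfies*
$$Vol(Q^n)\le\max\big\{(2/3)^n,\ v^{s_0}\big\},\qquad s_0=\frac c{\log^2\big(2+b/\log\frac1v\big)}.\tag{5}$$
*For every $s\in(0,1]$ it also satisfies*
$$Vol(Q^n)\le\max\Big\{\exp\Big(-\frac n{e\,b^{\phi(s)}}\Big),\ 2v^s\Big\},\qquad\phi(s)=\sqrt{\frac{3s}{1+2s}}.\tag{6}$$

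The algorithm does not need to know $b$, $v$ or $s$. The choice $b=B$, $v=v^*$ is always available. With it, (5) says that $\lceil2.5\log\frac1\epsilon\rceil$ labels reduce the volume to $\epsilon$ whenever $\epsilon\ge(v^*)^{c/\log^2B}$. The constant $c$ is small, and we have not optimized it.

At $s=1$, inequality (6) is the classical charge of $O(b)$ labels per halving. For every $s<1$ the exponent $\phi(s)$ is less than one. The connected case corresponds to $b=2$: when $\rho^*<1$, every realizable labeling separates two neighbors, so $v_2\le\kappa$.

### 3.2 Comparison with Other Strategies

Let $L^0$ be empty. If any deterministic strategy guarantees volume $v$ with $b$ labels, then $v_b\le v$. Slow progress by some strategy therefore forces fast progress by ActBoost. For instance, if $b$ labels can guarantee volume $\exp(-b^{0.01})$, then ActBoost achieves $(2/3)^n$ for all $n\le cb^{0.01}/\log^2b$. For equal budgets we obtain the following.

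**Corollary 1.** *Suppose some deterministic adaptive strategy guarantees volume at most $v$ after $n\ge3$ labels. Then for every target, ActBoost satisfies*
$$\log\frac1{Vol(Q^n)}\ge\frac c{\log n}\,\log\frac1v.$$

In this situation a charge of $n/\log n$ labels per halving guarantees only $O(\log n)$ halvings, even if the other strategy achieves $n$.

### 3.3 A Spectral Bound on the Teaching Volume

Theorem 2 needs only an upper bound on $v_b$. One can be computed from $\mathbf H$.

**Lemma 3.** *Let $\mathbf H_T$ consist of any $b$ rows of $\mathbf H$, and let $\|\mathbf H_T\|$ be its spectral norm. Then*
$$v_b\le\exp\Big(-c\min\Big\{\sqrt N,\ \frac{bN}{\|\mathbf H_T\|^2}\Big\}\Big).$$

**Example:** Suppose the pool contains $b=\lceil\sqrt N\rceil$ examples with orthogonal rows. Then $\|\mathbf H_T\|^2=N$, and $s_0$ in (5) is an absolute constant. Whatever else the pool contains, $Vol(Q^n)\le(2/3)^n$ for all $n\le c\sqrt N$.

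### 3.4 Simplex vs. Ball

[Tong & Koller, 2001] and [Gonen et al., 2013] bisect a different volume. Their examples are nonzero vectors in $\mathbb R^d$, and their classifiers are homogeneous halfspaces with a uniform normal vector in the unit ball. Define $Q^t$ and $v_b$ as before, using this normalized volume.

**Theorem 3.** *Let $k\ge1$ be an integer, and let $0<\beta<1/e$ satisfy $(e\beta\log\frac1\beta)^k\le\frac1{2b}$. On every pool in every dimension, bisection in the ball satisfies*
$$Vol(Q^n)\le\max\big\{(1-\beta)^n,\ (2v_b)^{1/k}\big\}.$$
*Conversely, for every $B$ there are a pool and a target, with $L^0$ empty, for which reaching $(2v^*)^{1/k}$ takes at least $(B/2)^{1/k}-1$ labels.*

With $p=(2b)^{1/k}$ one may take $1/\beta=Cp\log(2p)$. Thus for $s=1/k$ the exact exponent in the ball is $s$, and the rate is constant down to $(2v^*)^{c/\log B}$. The larger exponent $\sqrt s$ on the simplex comes from the exponential tails of $\mu$. We now show that it is unavoidable.

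## 4 Lower Bounds

**Sharpness of the Exponents:** The next result applies to every choice of examples, including a teacher's.

**Theorem 4.** *For arbitrarily large $B$ there are a pool with binary, negation complete weak learners, an initial set of $O(\log B)$ labels, a target, and a number $v\in[v^*,1)$ with the following property. Let $C/\log^2B\le s\le1$ and $\epsilon=v^s$. Then reducing the volume to $2\epsilon$ takes at least*
$$B^{c\sqrt s}\log\frac1\epsilon$$
*further labels.*

In this construction $\log\frac1v=\Theta(\log^3B)$. Hence $s_0$ in (5) and $\phi(s)$ in (6) are both optimal up to constant factors. The construction uses the freedom, allowed in Theorem 2, to choose the initial labeled set.

**Necessity of Negation Completeness:** Let $B+1\ge8$ be a power of two, and take the $B$ nonconstant rows of the Sylvester–Hadamard matrix of that order. Repeat each column $k$ times, and append $\lfloor a\sqrt{k(B+1)}\rfloor$ columns of ones. As $k\to\infty$, the votes $\mathbf h(x)^TE/\sqrt{k(B+1)}$ converge jointly to independent $\mathcal N(a,1)$ variables.

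Choose $a$ so that each is negative with probability $B^{-1/2}$. In the limit $v^*\le e^{-\sqrt B}$. Yet any $n$ labels of the all-positive target leave volume $(1-B^{-1/2})^n$. Every halving costs $\Omega(\sqrt B)$ labels, so convexity alone does not give Theorem 2.

## Supplementary Section: Proofs

We use the following facts from [Lovász & Vempala, 2007, Section 5]. A nonconstant linear function $Z$ of a vector with a log-concave density has a log-concave density and a log-concave distribution function. If $Z$ has standard deviation $\sigma$, then:

- **(F1)** $\Pr(Z\le\mathbb EZ)\ge1/e$.
- **(F2)** The density of $Z$ is at most $1/\sigma$.
- **(F3)** $\Pr(|Z-\mathbb EZ|\ge r\sigma)\le e^{1-r}$ for $r\ge1$.

We also need one consequence.

- **(F4)** If $Z$ is symmetric, its density is at least $1/(14\sigma)$ on $[-\sigma/4,\sigma/4]$.

Indeed, (F2) and Chebyshev's inequality put mass at least $1/4$ on $\{\sigma/4\le|z|\le2\sigma\}$. This set has length $3.5\sigma$, and the density is nonincreasing in $|z|$.

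### Proof of Theorem 1

(i) Write $V_t=Vol(Q^t)$. Suppose $1-\beta_t>\lambda$. We claim that the majority labeling is not constant. There are two cases.

- If $\beta_t<1/e$, then by (F1) the centroid of $Q^t$ has strictly the majority sign on every example. The majority labeling is therefore realizable, and $\rho^*<1$ prevents it from being constant.
- Otherwise $1-2\beta_t>\rho^*$. A constant majority would give $|\mathbb E\sum_xp_xq(x)|\ge1-2\beta_t$ for every $p$, with $q$ uniform in $Q^t$. This contradicts the definition of $\rho^*$.

By connectedness, two neighbors have opposite majority labels. They disagree on at least a fraction $1-2\beta_t$ of $Q^t$, so $(1-2\beta_t)V_t\le\kappa$. With (1), we obtain at every stage
$$V_{t+1}\le\max\{\lambda V_t,\ (V_t+\kappa)/2\}.$$
Since $\lambda\ge1/2$, induction gives $V_n\le\kappa+\lambda^n$.

(ii) Take examples $0,\dots,M$, stumps with $h_j(k)=+1$ exactly when $j\le k$, and their negations. The pool is 2-connected. Examples $0$ and $M$ have opposite rows, so $\rho^*=0$. The vote at $k$ is $2S_k-S_M$, where $S_k=w_1+\dots+w_k$.

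Consider the event that $w_1\ge1$ and that $w_2,\dots,w_M$ has nonnegative partial sums and total in $(0,1]$. Every sequence with positive total has a cyclic shift with nonnegative partial sums. By exchangeability and (F4), the event has probability at least
$$\frac1{2e}\cdot\frac1{M-1}\cdot\frac1{14\sqrt{2(M-1)}}.$$
On this event, $2S_k\ge2w_1\ge S_M>0$ for all $k\ge1$. Example $0$ is then negative and all others are positive, so the event lies in one cell. ∎

### Proof of Lemma 1

Write $\mathbb E_A$ for expectation conditioned on $A$. For a function $f$, Jensen's inequality gives
$$\mathbb E_Af\le\log\mathbb E_Ae^f\le I(A)+\log\mathbb E_\mu e^f.\tag{7}$$

Let $a=\bar w_A$ and $\theta_j=\frac12\operatorname{sgn}(a_j)\min\{|a_j|,1\}$. Then $\theta^Ta=\Psi(a)/2$ and $\|\theta\|_2^2\le\Psi(a)/4$. Since $|\theta_j|\le1/2$,
$$\log\mathbb E_\mu e^{\theta^Tw}=-\sum_j\log(1-\theta_j^2)\le1.2\|\theta\|_2^2\le0.3\Psi(a).$$
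Now (7) gives $0.2\Psi(a)\le I(A)$, which is (3).

For (4) assume $\tau>0$, and put $f_j=|w_j+\tau z_j|-|w_j|$. A change of variables gives $\mu(A+\tau z)=\mu(A)\,\mathbb E_Ae^{-\sum_jf_j}$. By Jensen's inequality,
$$I(A+\tau z)\le I(A)+\mathbb E_A\sum_jf_j.\tag{8}$$
Let $S=\sum_{|z_j|\le1}z_j^2$ and $S'=\sum_{|z_j|>1}|z_j|$, so that $\Psi(z)=S+S'$. Since $|f_j|\le\tau|z_j|$, the indices with $|z_j|>1$ contribute at most $\tau S'$ to (8).

Let $F$ be the sum of the remaining $f_j$. Under $\mu$ these are independent, and
$$\mathbb E_\mu f_j=\tau|z_j|+e^{-\tau|z_j|}-1\le\tau^2z_j^2/2.$$
Hoeffding's lemma therefore gives $\log\mathbb E_\mu e^{2F/\tau}\le\tau S+2S$. Applying (7) to $2F/\tau$ yields
$$\mathbb E_AF\le\frac\tau2I(A)+\Big(\tau+\frac{\tau^2}2\Big)S.$$
Substituting both contributions into (8) proves (4). ∎

### Proof of Lemma 2

Let $V$ and $W$ be the cones corresponding to $Q^t$ and $Q(\hat y,T)$. Probabilities below refer to $\mu$ conditioned on $V$, which is log-concave. Put $Z_x(w)=\hat y_x\langle x,w\rangle$. Let $F_x$ be its distribution function, $m_x=Z_x(\bar w_V)$ its mean, and $\sigma_x$ its standard deviation. By (F1),
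$$F_x(0)\le\beta_t<1/e\le F_x(m_x).\tag{9}$$
Hence $m_x>0$ for every $x\in\mathcal X$. A neighborhood of $\bar w_V$ therefore produces the labeling $\hat y$, which is thus realizable.

*Part (1).* Let $\tau=R-1$. Zero is the convex combination of $m_x$ and $-\tau m_x$ with weights $1-1/R$ and $1/R$. Log-concavity of $F_x$ and (9) give
$$F_x(-\tau m_x)\le\frac{F_x(0)^R}{F_x(m_x)^{R-1}}\le\frac{(e\beta_t)^R}e\le\frac1{eb}.$$
By the union bound, the set
$$A=\{w\in V\mid Z_x(w)\ge-\tau m_x\ \ \forall x\in T\}$$
has $\mu(A)\ge\mu(V)/2$. By linearity, $A+\tau\bar w_V\subset W$. From (3), $\Psi(\bar w_V)\le5I(V)\le5I(A)$. Then (4) gives
$$I(W)\le(1+5.5\tau+2.5\tau^2)\,I(A)\le(3R^2-2)\,I(A),$$
which proves the claim.

*Part (2).* By (9) and (F2), $1/e-1/3\le F_x(m_x)-F_x(0)\le m_x/\sigma_x$. Thus $\sigma_x\le29m_x$.

Let $J_x$ be the integer nearest to $(Z_x-m_x)/(2r\sigma_x)$. By (F3),
$$\mathbb E|J_x|\le\sum_{k\ge1}e^{1-(2k-1)r}\le4e^{-r}.$$
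Compare the law of $J_x$ with the law on $\mathbb Z$ proportional to $e^{-r|k|}$. By Gibbs' inequality, the entropy of $J_x$ is at most
$$r\,\mathbb E|J_x|+\log\sum_{k\in\mathbb Z}e^{-r|k|}\le8re^{-r}.$$
The vector $(J_x)_{x\in T}$ has entropy at most $8bre^{-r}$, so one of its values has probability at least $\exp(-8bre^{-r})$. Let $A\subset V$ be the set on which that value is taken. Then
$$I(A)\le I(V)+8bre^{-r}.\tag{10}$$

For $x\in T$, the values of $Z_x$ on $A$ lie in a closed interval of length $2r\sigma_x\le58rm_x$. Their mean $Z_x(\bar w_A)$ lies in the same interval. Hence
$$A+z\subset W,\qquad z=58r\,\bar w_V-\bar w_A.$$
For $\alpha\ge1$ we have $\Psi(\alpha u)\le\alpha^2\Psi(u)$. Comparing coordinates also gives $\Psi(u+u')\le4\Psi(u)+4\Psi(u')$. With (3), these imply
$$\Psi(z)\le20(58r)^2I(V)+20I(A).$$
Finally, (4) with $\tau=1$ gives $I(W)\le\frac32I(A)+\frac32\Psi(z)$. Substituting (10) completes the proof. ∎

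### Proof of Theorem 2

Whenever $\beta_t<1/e$, the labeling $\hat y$ of Lemma 2 is realizable and agrees with $L^0$. By (2), there is then a set $T$ with $|T|\le b$ and $Vol(Q(\hat y,T))\le v$.

For (5), if $\beta_t\ge1/3$ for all $t<n$, then (1) gives $Vol(Q^n)\le(2/3)^n$. Otherwise, choose $t<n$ with $\beta_t<1/3$. Put $U=\log\frac1v$, let $C_0\ge1$ be the constant in Lemma 2(2), and take
$$r=2\log\big(2C_0(2+b/U)\big)\ge1.$$
Since $re^{-r}\le e^{-r/2}$, we have $C_0bre^{-r}\le U/2$. Lemma 2(2) then gives
$$\log\frac1{Vol(Q^t)}\ge\frac U{2C_0r^2}\ge\frac{cU}{\log^2(2+b/U)}.$$
As $Q^n\subset Q^t$, this proves (5).

For (6), let $R=1/\phi(s)\ge1$, so that $3R^2-2=1/s$. If $\beta_t\ge b^{-1/R}/e$ for all $t<n$, then (1) gives the first term of the maximum. Otherwise Lemma 2(1) applies at some $t<n$ and gives $(Vol(Q^t)/2)^{1/s}\le v$. Hence $Vol(Q^n)\le2v^s$. ∎

### Proof of Corollary 1

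Assume $v<1$, and put $U=\log\frac1v$, $G=\log(1/Vol(Q^n))$ and $g=\sqrt{\log n}$. Theorem 2 applies with $b=n$. The other strategy has at most $2^n$ outcomes, so $U\le n\log2$. By symmetry of $\mu$, the first label halves the volume, so $G\ge\log2$.

If $U\ge ne^{-g}$, then (5) gives
$$G\ge\min\Big\{n\log\tfrac32,\ \frac{cU}{\log^2(2+e^g)}\Big\}\ge\frac{c'U}{\log n}.$$

If $U<ne^{-g}$, take $s=1/(3\log n)$, for which $n^{\phi(s)}\le e^g$. By (6), either $G\ge ne^{-g-1}\ge U/e$, or $2G\ge G+\log2\ge U/(3\log n)$. ∎

### Proof of Lemma 3

We use the following inequality [Talagrand, 1991, Bobkov & Ledoux, 1997]. If $f$ is Lipschitz, with $\|\nabla f\|_2\le\alpha$ and $\|\nabla f\|_\infty\le1$ almost everywhere, then for $u>0$,
$$\mu(f\le\mathbb E_\mu f-u)\le\exp\big(-c\min\{u,\ u^2/\alpha^2\}\big).$$
For a labeling $y$, let $f(w)=\frac1b\sum_{x\in T}\max\{0,-y_x\langle x,w\rangle\}$. This function vanishes on the cone of $Q(y,T)$, and it satisfies the gradient bounds with $\alpha^2=\|\mathbf H_T\|^2/b$.

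Each vote $\langle x,w\rangle$ is symmetric with variance $N$. By (F2), it has absolute value at least $\sqrt N/4$ with probability at least $1/2$. Hence $\mathbb E_\mu f\ge\sqrt N/16$. Take $u=\sqrt N/16$. ∎

### Proof of Theorem 3

On cones, normalized volume in the ball equals the standard Gaussian measure $\gamma$. By (1), it suffices to show that $\beta_t\le\beta$ implies $\gamma(V)^k\le2v_b$, where $V$ is the cone of $Q^t$. As in (9), the majority labeling $\hat y$ is realizable. Choose $T$ with $|T|\le b$ such that the cone $W$ of $Q(\hat y,T)$ has $\gamma(W)\le v_b$. Define $Z_x$ and $F_x$ as in Lemma 2, with $\gamma$ in place of $\mu$.

Draw independent standard Gaussian vectors $w^1,\dots,w^k$, and condition on all of them lying in $V$. For each $x$, the variables $-\log F_x(Z_x(w^i))$ are then independent standard exponentials. Put $\ell=\log\frac1\beta>1$. If $Z_x(\sum_iw^i)\le0$, concavity of $\log F_x$ gives
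$$\frac1k\sum_i-\log F_x(Z_x(w^i))\ge-\log F_x(0)\ge\ell.$$
By Chernoff's bound, this has probability at most $(\ell e^{1-\ell})^k\le1/(2b)$. Thus $\sum_iw^i\in W$ with conditional probability at least $1/2$. Without the conditioning, the sum lies in the cone $W$ with probability $\gamma(W)$. Hence $v_b\ge\gamma(V)^k/2$.

For the converse, take $x_j=e_0+e_j\in\mathbb R^{B+1}$ for $j=1,\dots,B$. Given $w_0$, the labels are independent, and their common probability of being positive is uniform on $[0,1]$. A labeling of $n$ examples with $i$ positive labels therefore has volume
$$\int_0^1u^i(1-u)^{n-i}\,du=\frac1{(n+1)\binom ni}.$$
So $v^*=1/(B+1)$, while $n$ labels of the all-positive target leave volume $1/(n+1)$. ∎

### Proof of Theorem 4

*Construction.* Let $r$ be a large integer and $m=4^r$. The coordinates of $w$ consist of:

- $u_i$ and $z_{ij}$, for $i\le r$ and $j\le m$;
- blocks $\Gamma_1,\dots,\Gamma_r$ of $r^2$ coordinates each, with sums $G_1,\dots,G_r$;
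- a spare block of $m^2$ coordinates.

Let $\omega$ be half the sum of all coordinates. To a set $S$ of coordinates associate the example on which $h_1,\dots,h_M$ equal $+1$ inside $S$ and $-1$ outside. Its label is the sign of $\sum_{j\in S}w_j-\omega$.

The pool consists of the sets $\emptyset$, $\{u_i\}$, $\{u_1,\dots,u_r\}\cup\Gamma_l$ and $\{u_i,z_{ij}\}$. Thus $B=1+2r+rm$ and $r\le\log B\le2r$. The initial set labels the first $2r+1$ examples so that
$$\omega\ge0,\qquad u_i\ge\omega\ \ (i\le r),\qquad\sum_iu_i+G_l\le\omega\ \ (l\le r).\tag{11}$$
We call the examples $\{u_i,z_{ij}\}$, $j\le m$, *group $i$*. The target is positive on every group.

*All cells are small.* Fix a cell satisfying (11). A negative label on $\{u_i,z_{ij}\}$ forces $z_{ij}\le0$. If some group has at least $m/2$ negative labels, the cell therefore has volume at most $2^{-m/2}$.

Otherwise, for each $i$, a fixed set of at least $m/2$ indices $j$ has $z_{ij}\ge-(u_i-\omega)$ throughout the cell. The part of the cell where $u_i-\omega<r$ for some $i$ then has measure at most
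$$r(1-e^{-r}/2)^{m/2}\le r\exp\big(-(4/e)^r/4\big).$$
On the rest of the cell, (11) gives $G_l\le\omega-r(\omega+r)\le-r^2$ for every $l$. Since $\mathbb E_\mu e^{-w_j/2}=4/3$, this event has measure at most $(\frac43e^{-1/2})^{r^3}\le e^{-r^3/5}$. For large $r$ we conclude that
$$v^*\le v:=e^{-r^3/6}.$$

*Few labels leave a large volume.* Suppose $n\le rm$ further examples are labeled, $n_i$ of them in group $i$. Put $\ell_i=\log(1+n_i)$ and $\ell=\log(1+n/r)\le2r$. By concavity, $\sum_i\ell_i\le r\ell$. Let $\mathcal E$ be the event that, for all $i$ and $l$,
$$u_i\in[\ell_i+1,\ell_i+2],\qquad z_{ij}\ge-\ell_i\ \text{ for each labeled }(i,j),\qquad G_l\le-r(\ell+2).$$
Every $w\in\mathcal E$ with $0\le\omega\le1$ satisfies (11) and agrees with all the new labels.

The condition on $u_i$ has probability at least $e^{-\ell_i-3}$. The conditions on the $z_{ij}$ of one group hold with probability at least $1-n_ie^{-\ell_i}/2\ge1/2$. The event for $G_l$ is the halfspace $\{G_l\le0\}$ translated by $-(\ell+2)/r$ in each coordinate of $\Gamma_l$. By (4), it has probability at least $\exp(-\frac32\log2-\frac32(\ell+2)^2)$. By independence,
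$$\mu(\mathcal E)\ge\exp\big(-Cr(1+\ell)^2\big)\ge\exp(-9Cr^3).$$

Write $2\omega=X+Y$, where $X$ is the sum of the spare block. The standard deviation of $Y$ is at most $2\sqrt{rm}$. For large $r$, (F3) gives
$$\mu(|Y|>m/8)\le\exp\big(1-\sqrt{m/r}/16\big)\le\mu(\mathcal E)/2.$$
The variable $X$ is independent of the other coordinates and has standard deviation $\sqrt2\,m$. Given any values of those coordinates with $|Y|\le m/8$, (F4) shows that $0\le\omega\le1$ with probability at least $1/(10m)$. Hence
$$Vol(Q^n)\ge\frac{\mu(\mathcal E)}{20m}\ge\exp\big(-C'r(1+\ell)^2\big).\tag{12}$$
Taking $n=rm$ shows in particular that the target is realizable.

*Conclusion.* Put $\Lambda=r\sqrt s$, so that $\log\frac1\epsilon=r\Lambda^2/6$. If $Vol(Q^n)\le2\epsilon$, then (12) forces $1+\ell\ge c_1\Lambda$ for an absolute constant $c_1>0$. Equivalently,
$$n\ge r\big(e^{c_1\Lambda-1}-1\big).$$
By choosing $C$ large, the condition $s\ge C/\log^2B$ makes $\Lambda$ exceed any prescribed constant. Then
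$$n\ge e^{c_1\Lambda/2}\cdot\frac{r\Lambda^2}6\ge B^{c_1\sqrt s/4}\log\frac1\epsilon.\qquad∎$$
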